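# In-Context SARSA Can Provably Fail with Nearly One-Hot Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear attention block can execute the batch SARSA update exactly. We ask whether running it in closed loop finds the optimal $\epsilon$-greedy policy when the features lose no information. It need not, even when the features are arbitrarily close to one-hot. For every discount above an explicit $\gamma_c$ and every $\eta>0$, we construct a finite MDP and a perturbation of the one-hot features with rank at most four and operator norm at most $\eta$. Started within $\eta$ of the optimal action values, the loop spends at least a fifth of its time choosing an action that is suboptimal by a margin independent of $\eta$. With high probability this lasts forever under decaying step sizes, and exponentially long under a small constant step size. The range of discounts is exact: for $\gamma\le\gamma_c$, the loop converges with every lossless feature map.

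## 1 Introduction

In-context reinforcement learning (ICRL) asks a frozen model to improve its behavior from the trajectories in its prompt. Theory has mostly addressed which update the forward pass computes. Wang et al. [1] obtain temporal-difference policy evaluation from linear attention. Liang and Lai [2] obtain batch SARSA, prove that imitation training converges locally to their construction, and deploy the block in a loop where each output sets the next behavior policy.

One detail of their experiments suggests a new question. Their MDPs have 36 state–action pairs, and each task receives a random $36\times36$ feature matrix. They attribute the remaining gap between the loop and an oracle to linear function approximation. But such a matrix is almost surely invertible, so every action-value function is represented exactly. The transformer is running tabular SARSA in a non-orthogonal basis. We therefore ask:

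> *Can a change of basis alone, with no approximation error, prevent in-context policy improvement?*

There are good reasons to expect that it cannot. Tabular SARSA converges [3]. On-policy evaluation of a fixed policy converges in every basis [4]. With invertible features, the mean dynamics have exactly one equilibrium, and it is the correct one. The failures of linear SARSA that we know of use a restricted function class [5–8], while Baird's example with lossless features uses off-policy data [9].

We show that a change of basis can prevent convergence, and that an arbitrarily small one suffices. Our contributions are:

- **Failure next to the tabular case.** Above a critical discount, an arbitrarily small perturbation of one-hot features can make the loop repeatedly abandon the optimal policy (Theorem 3.1). The result concerns the stochastic algorithm on a single trajectory. To our knowledge, it is the first non-convergence result for on-policy $\epsilon$-greedy SARSA with features that represent every action-value function.
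- **An exact range.** At or below the critical discount, no lossless feature map can cause such a failure (Theorem 3.2).

**Additional related work.** Appendix A gives further comparisons and credits the tools we use.

## 2 Preliminaries

### 2.1 Markov decision process

We consider finite MDPs with $A\ge2$ actions, kernel $P$, rewards $r(s,a,s')$ and discount $\gamma\in(0,1)$. All are *communicating*: the uniform policy induces an irreducible chain. Fix $\epsilon\in(0,1)$ and set
$$p_-=\epsilon/A,\qquad p_+=1-\epsilon+p_-.$$
A policy is *soft* if it gives every action probability at least $p_-$. For a table $Q$, define
$$V_Q(s)=\max_{\pi\text{ soft}}\sum_a\pi(a\mid s)Q(s,a),\qquad (TQ)(s,a)=\mathbb E\big[r+\gamma V_Q(s')\mid s,a\big].$$
The maximum is attained by an $\epsilon$-greedy policy. The map $T$ is a $\gamma$-contraction in the sup norm. Its fixed point $Q^\star$ is the optimal action-value function among soft policies. We write $\operatorname{gap}_Q(s,a)=\max_{a'}Q(s,a')-Q(s,a)$.

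Let $\mathcal D$ be the polytope of stationary state–action distributions of soft policies. With $\mu(s)=\sum_a\mu(s,a)$, these are the probability vectors satisfying
$$\mu(s')=\sum_{s,a}\mu(s,a)P(s'\mid s,a),\qquad \mu(s,a)\ge p_-\mu(s).\tag{1}$$
Their entries are bounded away from zero, by irreducibility and compactness.

### 2.2 Transformer architecture

Let $\Phi$ be the matrix with rows $\phi(s,a)^\top$. It is *lossless* if it has full row rank. The prompt of [2] contains a query $\tilde w=(1;w)$ and $n$ transition tokens $(\phi_i;\gamma\phi_{i+1};r_{i+1})$, where $\phi_i=\phi(s_i,a_i)$. In its effective parameters, the attention block outputs
$$w+\bar{\mathbf V}_{21}\hat\Sigma\,\mathbf P_{12}\tilde w,$$
where $\hat\Sigma$ is the empirical second moment of the transition tokens. The construction in [2, Theorem 3.1] takes $\mathbf P_{12}\tilde w=(-w;w;1)$ and $\bar{\mathbf V}_{21}=\alpha[I,0,0]$.

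### 2.3 SARSA in closed loop

In round $k$, the agent continues from its current state and samples $s_0,a_0,r_1,\dots,s_n,a_n$ using an $\epsilon$-greedy policy for $Q_k=\Phi w_k$. Ties are broken arbitrarily. The block returns
$$w_{k+1}=w_k+\frac{\alpha_k}{n}\sum_{i=0}^{n-1}\big[r_{i+1}+\gamma Q_k(s_{i+1},a_{i+1})-Q_k(s_i,a_i)\big]\phi_i.\tag{2}$$
We fix any $n\ge1$ and consider two schedules:

- **(C)** $\alpha_k=\alpha$, as in [2].
- **(D)** $\alpha_k=\alpha(k+1)^{-\beta}$, with $\tfrac12<\beta\le1$.

The same frozen block implements (D) if its transition tokens are multiplied by $\sqrt{\alpha_k/\alpha}$.

## 3 Main Results

Define
$$\chi=1+(1-\epsilon)^2\Big(\frac1{p_-}+\frac1{p_+}\Big),\qquad\gamma_c=\chi^{-1/2}.\tag{3}$$
The number $\chi$ is the maximum of $\sum_a\tilde\pi(a)^2/\pi(a)$ over pairs of soft action distributions. Indeed, this function is jointly convex, so its maximum occurs at a pair of vertices, and two distinct vertices give (3).

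The experiments of [2] use $A=4$ and $\epsilon=0.1$, for which $\gamma_c\approx0.171$. Their discount is $0.5$.

### 3.1 Nearly one-hot features can prevent convergence

Call round $k$ *bad* if $\|Q_k-Q^\star\|_\infty\ge1/100$ and, at some state, every action greedy for $Q_k$ has $Q^\star$-gap at least $\gamma p_+/200$.

**Theorem 3.1 (Failure with nearly one-hot features).** *Let $\gamma>\gamma_c$ and $\eta>0$. There are a communicating MDP with $A$ actions and rewards in $[-1,1]$, an invertible matrix $\Phi$, and an initial weight $w_0$ such that*
$$\|\Phi-I\|_{\rm op}\le\eta,\qquad\operatorname{rank}(\Phi-I)\le4,\qquad\|\Phi w_0-Q^\star\|_\infty\le\eta,$$
*with the following property. There are $c,C>0$ such that, for every $0<\alpha\le c$ and every initial state, with probability at least $1-e^{-c/\alpha}$,*
$$\sum_{k<t}\alpha_k\mathbf 1\{k\text{ is bad}\}\ \ge\ \frac15\sum_{k<t}\alpha_k-C\tag{4}$$
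*holds for all $t\le e^{c/\alpha}$ under (C), and for all $t$ under (D).*

*This property persists for all $(P,r,\Phi,w_0)$ and all attention parameters $(\mathbf P_{12},\bar{\mathbf V}_{21}/\alpha)$ in a neighborhood of the constructed ones.*

The margins defining a bad round do not depend on $\eta$. Thus no operator-norm neighborhood of the one-hot features gives convergence on all MDPs, even from an almost correct initialization. The last assertion covers MDPs with strictly positive transition probabilities, as well as sufficiently accurate trained transformers.

### 3.2 How a small overlap sustains a large error

The mean dynamics of (2) are
$$\dot Q=K\big(\mu\odot(TQ-Q)\big),\qquad K=\Phi\Phi^\top,\tag{5}$$
where $\odot$ is the entrywise product and $\mu$ is the stationary distribution of the current policy. When $K=I$, the sup-norm error decreases. To overcome this with small off-diagonal entries, we need an amplifier.

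Consider a decision tree of depth $L$ whose exit is reached with probability $P_+$ when it looks attractive and $P_-$ when it does not. An error that makes a good exit look bad changes the value of the root by order $\gamma^LP_+$. Yet the agent now sees that error only with frequency $P_-$. The gain in visit-weighted squared error is of order
$$\gamma^{2L}P_+^2/P_-.$$
When $\gamma>\gamma_c$, this gain can be made arbitrarily large, so it compensates for arbitrarily weak feature overlaps.

Amplification alone does not suffice, because lossless features eventually correct any static error. We therefore build a cycle. Auxiliary states act as a delay line that records the error at the root. After the delay, their signal diverts the agent from the tree and corrupts the value of the exit while it is rarely visited. The agent then returns, the root inherits the error, and the delay line is reloaded before the exit is corrected. The proof is in Appendix D.

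### 3.3 The range of discounts is exact

**Theorem 3.2 (Convergence at small discounts).** *Let $\gamma\le\gamma_c$. For every communicating MDP, every lossless $\Phi$ and every $w_0$, schedule (D) gives $Q_k\to Q^\star$ almost surely. Under (C), there are $c,C>0$ such that, for $0<\alpha\le c$,*
$$\mathbb E\|Q_k-Q^\star\|_\infty^2\le C\big(e^{-c\alpha k}\|Q_0-Q^\star\|_\infty^2+\alpha\big).$$

The proof, in Appendix E, adapts the quadratic Lyapunov argument of Melo, Meyn and Ribeiro [10]. Together, the theorems show that restricting lossless features to be nearly one-hot does not enlarge the range of safe discounts at all.

## 4 Conclusion

Exact implementation of SARSA and exact representation of values do not together guarantee in-context policy improvement. Above $\gamma_c$, the policy's control over its own data can amplify arbitrarily small feature overlaps into a persistent cycle.

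### 4.1 Limitations

Theorem 3.1 is a worst-case statement from a constructed open set of initializations. Its MDPs grow as $\eta\to0$, and the admissible step size depends on the instance. We report no experiments and do not claim that cycles explain the gap observed on the nine-state tasks of [2]. Typical random features and the actor–critic loop remain open.

## Appendix A. Additional Related Works

**In-context reinforcement learning.** Xie et al. [11] analyze iterated in-context policy evaluation. Mo et al. [12] extend the construction and local training guarantee of [2] to Q-learning. Sui et al. [13] study closed-loop control with policy mirror descent. These works do not address convergence of the SARSA loop.

**Failures of value-based control.** Gordon [5] exhibits chattering of SARSA, and Zhang et al. [8] bound the chattering region for a projected version. The closest examples are those of Young and Sutton [6] and Gopalan and Thoppe [7], where learning fails although the optimal values are representable. Lim and Lee [14] and Mehta and Meyn [15] exhibit multiple solutions of projected Bellman equations. These examples depend on a nontrivial projection. In Theorem 3.1 the projection is the identity.

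**Tools.** The kernel form (5) appears for Q-learning in [16]. Differential inclusions were applied to $\epsilon$-greedy learning in [7], and Lemma B.2 is a version of the tracking arguments in [17, 18]. Our decision trees generalize the familiar combination lock. We also use Hoffman's bound [19]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints.

## Appendix B. Supporting Lemmas

A *valve* of depth $L$ has one state for each action word of length less than $L$. Taking an action appends it to the word. A designated set of words of length $L$ are *hits*, and the others are *misses*. We use the same names for the state–action pairs that complete these words. Let $P_+$ and $P_-$ be the largest and smallest hit probabilities of soft policies.

**Lemma B.1 (Valves).**

1. *For each $L$, some valve satisfies $P_+^2/P_-\ge\chi^L/(2L+1)$ and has a state offering both a hit and a miss.*
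2. *Let $Q^u$ equal $u$ on hits, $0$ on misses, and $\gamma V_{Q^u}(sa)$ on every earlier pair $(s,a)$. Its root value is $\gamma^{L-1}\max\{P_+u,P_-u\}$. There is $c_L>0$ such that any soft policy giving probability $p_-$ to all actions of $Q^u$-gap above $c_L|u|$ hits with probability $P_+$ if $u>0$, and $P_-$ if $u<0$.*

A *$\delta$-solution* is an absolutely continuous path $Q(\cdot)$ such that, at almost every time,
$$\big\|\dot Q-K\big(\mu\odot(TQ-Q)\big)\big\|_\infty\le\delta$$
for some $\mu\in\mathcal D$ with $\mu(s,a)=p_-\mu(s)$ whenever $\operatorname{gap}_Q(s,a)>\delta$. Put $\tau_k=\sum_{l<k}\alpha_l$.

**Lemma B.2 (Tracking).** *Fix an MDP, an invertible $\Phi$, and $B,\delta>0$. There is $c>0$ such that the following holds with probability at least $1-e^{-c/\alpha}$ whenever $\alpha\le c$ and $\|Q_0\|_\infty\le B$. Some $\delta$-solution starts at $Q_0$ and satisfies*
$$\|Q(t)-Q_k\|_\infty\le\delta\qquad(\tau_k\le t\le\tau_{k+1})$$
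*for all $k\le e^{c/\alpha}$ under (C), and all $k$ under (D), up to the first time $\|Q(t)\|_\infty$ exceeds $B$. The same holds, with $\delta$-solutions of the unperturbed system, after any sufficiently small perturbation of $(P,r,\Phi,\mathbf P_{12},\bar{\mathbf V}_{21}/\alpha)$.*

The last lemma describes the cycle. Let $\psi=\mathbf 1_{[30,40]}-\mathbf 1_{[20,30]}$. For functions $y,z$ and a number $R\ge1$, write
$$G(t)=(\psi*y)(t)=\int_{t-40}^{t-30}y-\int_{t-30}^{t-20}y,\qquad \bar z=\min\Big\{z,\,1+\frac{z-1}R\Big\}.\tag{6}$$

**Lemma B.3 (A robust oscillator).** *There is an absolute constant $h\in(0,1)$ with the following property. Let $R\ge h^{-2}$. Let $y,z$ be locally absolutely continuous on $[0,t_*)$, where $t_*\le\infty$, with $|y(0)|,|z(0)|\le h$. Extend $y$ to negative times by $\mathbf 1_{[-15,-14]}$. Suppose that, almost everywhere,*
$$|\dot z+\sigma\kappa z+G|\le h,\qquad|\dot y-h^{-1}\sigma(\bar z-y)|\le h,\tag{7}$$
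*where $\sigma(t)\in[0,1]$ and $\kappa(t)\in[1,R]$ satisfy*
$$\begin{aligned}G\ge h&\Rightarrow\sigma=1,&\qquad G\le-h&\Rightarrow\sigma\le h^2/R,\\ z\le1-h&\Rightarrow\kappa=R,& z\ge1+h&\Rightarrow\kappa=1.\end{aligned}\tag{8}$$
*Then $|y|\le3/2$ and $|z|\le38$ throughout. For every $t<t_*$, the set $\{s\in[0,t]:z(s)\ge2\}$ has measure at least $t/5-7$.*

## Appendix C. Proof of Supporting Lemmas

### C.1 Proof of Lemma B.1

Let $\tilde\pi$ and $\pi$ be the laws of the word under the $\epsilon$-greedy policies that always prefer actions 1 and 2, respectively. Let $W_j$ contain the words in which the number of 1s minus the number of 2s is $j$. The likelihood ratio is constant on each $W_j$, so
$$\chi^L=\sum_{\text{words }v}\frac{\tilde\pi(v)^2}{\pi(v)}=\sum_{j:\,W_j\ne\emptyset}\frac{\tilde\pi(W_j)^2}{\pi(W_j)}.$$
There are at most $2L+1$ terms. Declare the set with the largest term to be the hits. A suitable change of the last letter takes a hit out of this set. This proves part 1.

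The root value in part 2 follows by dynamic programming. For $u\ne0$, we have $Q^u=|u|Q^{\operatorname{sign}u}$. Choose $c_L$ smaller than every positive gap in $Q^1$ and $Q^{-1}$. The policy in the statement then attains $V_{Q^u}$ at every state. It therefore maximizes $u$ times the hit probability. ∎

### C.2 Proof of Lemma B.2

Fix a small $\zeta>0$ and take $\alpha\le\zeta^2$. Divide the rounds into consecutive blocks whose step sizes sum to a number in $[\zeta,2\zeta]$. In a block starting with $\|Q_k\|_\infty\le B$, the iterates move by $O(\zeta)$.

Give each transition of round $k$ weight $\alpha_k/n$. Let $\hat\mu$ be the normalized weighted empirical distribution of pairs in the block. Write $\pi_k$ for the current policy, $d_i$ for the bracket in (2), and $e$ for standard basis vectors. Each of the following is a bounded martingale difference sequence:
$$\begin{gathered}\big(d_i-(TQ_k-Q_k)(s_i,a_i)\big)e_{(s_i,a_i)},\\ e_{s_{i+1}}-P(\cdot\mid s_i,a_i),\qquad e_{(s_i,a_i)}-e_{s_i}\otimes\pi_k(\cdot\mid s_i).\end{gathered}$$
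If the block starts at round $k_0$, its squared weights sum to $O(\alpha_{k_0}\zeta)$. By Azuma's inequality, all three weighted sums have sup norm at most $\zeta^2$, except with probability $C'e^{-c'\zeta^3/\alpha_{k_0}}$. For small $c$, these probabilities sum to at most $e^{-c/\alpha}$ over the stated range of rounds.

Consecutive windows join at their endpoints, and the step sizes do not increase. Hence the weighted sum of $e_{s_{i+1}}-e_{s_i}$ telescopes to $O(\alpha_{k_0})$. On the good event, $\hat\mu$ therefore satisfies (1) up to $O(\zeta)$.

For small $\zeta$, an action with gap above $\delta/2$ at the start of the block is never greedy during it. Such actions satisfy $\hat\mu(s,a)=p_-\hat\mu(s)+O(\zeta)$. Imposing these equalities exactly defines one of finitely many nonempty faces of $\mathcal D$. Hoffman's bound gives a point $\mu$ of this face within $O(\zeta)$ of $\hat\mu$.

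Interpolate the iterates linearly between block endpoints. By the first martingale bound, the velocity is $K(\mu\odot(TQ-Q))+O(\zeta)$. For small $\zeta$, this is the required $\delta$-solution. A perturbation of size at most $\zeta$ adds only $O(\zeta)$ to the constraint and velocity errors. ∎

### C.3 Proof of Lemma B.3

Put $\iota=10^{-4}$. All implied constants are absolute, and $h$ is sufficiently small. We say that there is a *pulse at $t_0$ of width $\theta\in[1,4]$* if:

- On $[t_0-25,t_0+15]$, we have $|y|\le3/2$. Also $|y-\mathbf 1_{[t_0,t_0+\theta]}|\le\iota$ there, except within distance $\iota$ of $t_0$ or $t_0+\theta$.
- At time $t_0+15$, we have $|y|\le\iota/2$ and $|z|\le0.1$.

There is a pulse at $-15$. We show that each pulse produces another, with all estimates stopped at $t_*$ if necessary. Translate time so that $t_0=0$.

The function $G_0=\psi*\mathbf 1_{[0,\theta]}$ vanishes outside $[20,40+\theta]$ and interpolates linearly between
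$$(20,0),\ (20+\theta,-\theta),\ (30,-\theta),\ (30+\theta,\theta),\ (40,\theta),\ (40+\theta,0).$$
The pulse conditions give
$$|G-G_0|\le32\iota<0.004\tag{9}$$
on $[15,35]$.

**Step 1: Waiting.** From (7),
$$\tfrac d{dt}|z|\le-\sigma\kappa|z|+|G|+h.\tag{10}$$
Thus $|z|\le0.7$ on $[15,21]$, so $\kappa=R$ and $\bar z=z$ there. Integrating (10) gives $\int\sigma|z|=O(1/R)=O(h^2)$. Since $\frac d{dt}|y|\le h^{-1}\sigma|z|+h$, we obtain $|y|\le\iota/2+O(h)$ on this interval.

**Step 2: Growth of $z$.** Let $J$ be the interval of radius $0.1$ around $30+\theta/2$. By (9), $G\le-0.19$ from time 21 to the left end of $J$, and $G\ge0.19$ at its right end. On $J$,
$$\dot G(t)=2y(t-30)-y(t-20)-y(t-40)\ge1.$$
Hence there is a unique $t_1\in J\subset[30.4,32.1]$ with $G(t_1)=h$, and $G\le-h$ on $[21,t_1-2h]$.

On the latter interval, (8) gives $\dot y=O(h)$ and $\dot z=-G+O(h)$. In particular $|y|\le\iota$ on $[15,t_1-2h]$, so (9) extends to time 50. During $[t_1-2h,t_1]$ we have $\kappa=1$, and $z$ changes by $O(h)$. Since
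$$\int_{21}^{30+\theta/2}|G_0|=10\theta-\theta^2/4-1/2,$$
and $G_0\le-1$ on $[21,30]$, we conclude that
$$9\theta-1.3\le z(t_1)\le37,\qquad z\ge2\ \text{ on }[24,t_1].\tag{11}$$

**Step 3: The next pulse.** On $[t_1,40]$ we have $G\ge h$, so $\sigma=1$. Until $z$ reaches $1+h$,
$$-z-\theta-0.1\le\dot z\le-z.$$
It therefore reaches $1+h$ at a time $t_1+\theta_1$ with
$$1<\log4\le\log\frac{10\theta-1.2}{\theta+1.2}\le\theta_1\le\log37<4.$$
The inequality $\dot z\le-z$ continues while $z>0$, so $z$ falls below $1-h$ within a further time $O(h)$. Thereafter $|\dot z+Rz|\le5$.

Thus $\bar z=1+O(h)$ on $[t_1,t_1+\theta_1]$, and $\bar z=z=O(h)$ on $[t_1+\theta_1+\iota/2,40]$. Since $y$ relaxes to $\bar z$ at rate $1/h$,
$$y=1+O(h)\ \text{ on }[t_1+\iota,t_1+\theta_1],\qquad y=O(h)\ \text{ on }[t_1+\theta_1+\iota,40].$$

**Step 4: Reset.** On $[40,t_1+15]$, we have $-0.004\le G\le4.004$. Consider times when $h\le|z|\le0.1$. If $G\ge h$, then $\sigma\kappa=R$ and the right side of (10) is negative. Otherwise it is at most $0.005$. The interval has length at most $7.1$, so $|z|$ stays below $0.1$. The argument of Step 1 now gives $y=O(h)$ throughout it.

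In all four steps $|z|\le38$ and $|\bar z|\le1+O(h)$, so (7) gives $|y|\le3/2$. Since $t_1-25>\theta+\iota$, there is a pulse at $t_1$ of width $\theta_1$. The cycle has length $t_1\le32.1$, and (11) gives $z\ge2$ for a time at least $t_1-24\ge t_1/5$. Induction proves the lemma. ∎

## Appendix D. Proof of Theorem 3.1

We may assume $\eta\le\gamma p_+/1000$.

**Step 1: Constants.** Fix $h$ from Lemma B.3. The functions $e^{-jt}$, $j\ge1$, span a dense subspace of $L^1(0,\infty)$, by Weierstrass's theorem and the substitution $u=e^{-t}$. Fix absolute constants $m,\lambda_1,\dots,\lambda_m$ such that
$$\tilde\psi(t)=-\sum_{j=1}^mj\lambda_je^{-jt}\quad\text{satisfies}\quad\|\tilde\psi-\psi\|_{L^1}\le h/40.\tag{12}$$
Since $\int\psi=0$, we also have $|\sum_j\lambda_j|\le h/40$.

Take a valve $\mathsf V$ of depth $L$ from Lemma B.1, and put
$$R=P_+/P_-,\qquad\rho=\big(h\,p_+\gamma^{2L+2}P_+^2/P_-\big)^{-1/2}.$$
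Because $\gamma^2\chi>1$, we have $R\to\infty$ and $\rho\to0$ as $L\to\infty$. This is the only use of $\gamma>\gamma_c$. Choose $L$ so that $R\ge h^{-2}$ and $\rho$ is sufficiently small in terms of $\eta$ and $\gamma$. The constants in $O(\rho)$ and $O(\sqrt\rho)$ below are absolute.

Take a second valve $\mathsf V'$ with $R'=P'_+/P'_-\ge R/h^2$, and set
$$\Lambda=10^4R'/h^2,\qquad\rho'=\rho/(\Lambda R')^2.$$
Four parameters remain: a corridor length $L_0$, a cycle length $H$, a replication factor $\nu$, and the tolerance $\delta$. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in time, by taking $L_0$, $H$, $\nu$ large and $\delta$ small, in that order.

**Step 2: The MDP.** The states lie in layers $0,\dots,H-1$. Each transition advances one layer modulo $H$. Layer 0 is a single start state. Each of the layers $2,\dots,H-1$ contains a *sink*. Every action at a sink leads to the next sink, or to the start state from the last layer.

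A *register* is a collection of identical states in one layer, entered uniformly at random. At each of them, action 1 proceeds along the route specified below. Every other action earns $-1$ and leads to the next sink. There are $m+3$ registers, named $x_1,\dots,x_m,b,y,z$.

From the start state, any action selects uniformly among $m+1$ routes. Route $j\le m$ visits register $x_j$ and then the sinks. The last route is
$$\mathsf V'\xrightarrow{\text{hit}}b\longrightarrow\text{corridor}\longrightarrow y\longrightarrow\mathsf V\xrightarrow{\text{hit}}z\longrightarrow\text{sinks}.$$
The corridor has $L_0$ states, at which every action moves forward. Misses lead to the next sink. This MDP is communicating.

Set
$$a_z=-1/100,\qquad a_y=-\gamma^{L+1}p_+P_+/100.$$
Hits in $\mathsf V'$ earn $\gamma(1-p_+)$. Hits in $\mathsf V$ earn $\gamma(1-p_+)+\gamma p_+/100$. Action 1 in register $y$ earns $a_y$. All unspecified rewards are zero, so every reward lies in $[-1,1]$.

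For the policy underlying $\mu\in\mathcal D$, write the hit probabilities of $\mathsf V'$ and $\mathsf V$ as $\sigma P'_+$ and $\kappa P_-$. Then $\sigma\in[1/R',1]$ and $\kappa\in[1,R]$. The following table defines weights $\omega_i$ and capacities $c_i$. Its last column gives the total $\mu$-mass of action 1 in each register, when that action has probability $p_+$ at all register states.

| Register $i$ | $\omega_i$ | $c_i$ | Mass of action 1 |
|---|---|---|---|
| $x_j$ | $p_+/(m+1)$ | $\omega_{x_j}/j$ | $\omega_{x_j}/H$ |
| $b$ | $p_+P'_+/(m+1)$ | $\omega_b/\Lambda$ | $\sigma\omega_b/H$ |
| $y$ | $p_+\omega_b$ | $h\omega_y$ | $\sigma\omega_y/H$ |
| $z$ | $p_+P_-\omega_y$ | $\omega_z$ | $\sigma\kappa\omega_z/H$ |

Register $i$ has $N_i=\lceil\nu c_i\rceil$ states.

**Step 3: The features.** Write $\ell_i=a_i\sqrt{c_i}$. The definitions give $\ell_z^2=\rho^2\ell_y^2$. Define the remaining amplitudes $a_{x_j},a_b>0$ by
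$$\ell_{x_j}^2=\ell_x^2:=\rho\ell_y^2,\qquad\ell_b^2=\rho'\ell_x^2,$$
with $\ell_x>0$. They satisfy $a_{x_j}=O(\sqrt\rho)$ and $R'a_b\le\rho$.

Let $E$ be the symmetric matrix indexed by registers whose only nonzero entries, up to transposition, are
$$E_{x_j,y}=\frac{\ell_x}{\ell_y},\qquad E_{z,x_j}=\frac{\lambda_j}{j}\frac{\ell_z}{\ell_x},\qquad E_{b,x_j}=-\Lambda\frac{\lambda_j}{j}\frac{\ell_b}{\ell_x}.\tag{13}$$
Then $\|E\|_{\rm op}=O(\sqrt\rho)$. The block joining $\{y,z,b\}$ to the $x_j$ has rank at most two, because its $z$ and $b$ rows are proportional. Hence $\operatorname{rank}E\le4$.

Let $v_i$ be the indicator of the action-1 pairs in register $i$, divided by $\sqrt{N_i}$. These vectors are orthonormal. Define
$$K=I+\sum_{i,l}E_{il}v_iv_l^\top,\qquad\Phi=K^{1/2}.$$
For small $\rho$, the matrix $\Phi$ is invertible and satisfies the required norm and rank bounds.

**Step 4: Initialization and reduction to the registers.** For a table $Q$, write the average action-1 value in register $i$ as $a_iX_i$. We denote the coordinates $X_i$ by the register names $x_j,b,y,z$.

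Let $\hat Q$ agree with $Q$ at all register states and satisfy $T\hat Q=\hat Q$ at all other states. By contraction, $\hat Q$ exists uniquely and is a 1-Lipschitz function of the register entries in the sup norm.

Define $Q^{\rm init}$ by requiring $Q^{\rm init}=\hat Q^{\rm init}$ and prescribing its register entries. Actions other than 1 have value $-1$. The action-1 values are constant within each register, with
$$b=y=z=0,\qquad x_j=e^{-15j}-e^{-14j}.\tag{14}$$
Take $w_0=\Phi^{-1}Q^{\rm init}$.

Consider any $\delta$-solution starting within $\delta$ of $Q^{\rm init}$. We follow it until one of these conditions first fails:

- **(a)** $|y|<2$, $|z|<40$, $|x_j|<5$ and $|b|<50R'$.
- **(b)** $\|Q-\hat Q\|_\infty<1$. Each action-1 register entry is within $1/20$ of its register average, and each other register entry is within $1/20$ of $-1$.

Under these conditions $\|Q\|_\infty<B:=3+(1-\gamma)^{-1}$. Action 1 is greedy at all register states by a fixed margin, so the masses in the table apply.

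Register entries move at speed $O(1/\nu+\delta)$, with constants depending on the earlier parameters. Every other pair has an identity row in $K$, and has mass at least some $\mu_0>0$ independent of $\nu$. Examining a coordinate that attains $\|Q-\hat Q\|_\infty$ gives
$$\tfrac d{dt}\|Q-\hat Q\|_\infty\le-\mu_0(1-\gamma)\|Q-\hat Q\|_\infty+O(1/\nu+\delta).$$
Hence $Q=\hat Q+o(1)$.

At a sink in layer $l$, we have $|\hat Q|\le B\gamma^{H-l}$. Thus all sinks entered directly from a register or valve have value $o(1)$. The register entries for actions other than 1 relax to $-1+o(1)$ at a rate at least a constant times $1/\nu$. They therefore remain equal to $-1+o(1)$.

The action-1 entries of a register have the same mass, Bellman target and coupling term. Their differences remain $O(\nu\delta)=o(1)$. So condition (b) cannot be the first to fail.

The average state value of register $i$ is now $p_+a_iX_i-(1-p_+)+o(1)$. Up to $o(1)$, the tables on $\mathsf V$ and $\mathsf V'$ are therefore $Q^u$ and $Q^{u'}$ from Lemma B.1, where
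$$u=\gamma p_+(1-z)/100,\qquad u'=\gamma p_+a_bb.\tag{15}$$
By that lemma, the Bellman target of action 1 in register $y$ is
$$a_y+\gamma^L\max\{P_+u,P_-u\}+o(1)=a_y\bar z+o(1).$$
The action-1 targets of all other registers are $o(1)$. For register $b$, this uses the discount along the corridor.

In particular, $\|TQ^{\rm init}-Q^{\rm init}\|_\infty=O(\sqrt\rho)+o(1)$. Contraction gives $\|Q^{\rm init}-Q^\star\|_\infty\le\eta$.

**Step 5: The register equations.** From now on, measure time in units of $\nu H$. Define
$$f_{x_j}=-jx_j,\qquad f_b=-\Lambda\sigma b,\qquad f_y=h^{-1}\sigma(\bar z-y),\qquad f_z=-\sigma\kappa z.$$
The masses and targets just computed give
$$v_l^\top\big(\mu\odot(TQ-Q)\big)=\frac{c_la_l\,(f_l+o(1))}{H\sqrt{N_l}}.$$
Since $a_iX_i=v_i^\top Q/\sqrt{N_i}$ and $N_i/\nu\to c_i$,
$$\dot X_i=f_i+\sum_lE_{il}\frac{\ell_l}{\ell_i}f_l+o(1).$$
Put $g=\sum_j\lambda_jx_j$. Substituting (13) yields
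$$\begin{aligned}\dot y&=f_y+O(\rho)+o(1),&\qquad\dot x_j&=-jx_j+f_y+\rho\tfrac{\lambda_j}{j}f_z+O(\rho)+o(1),\\ \dot z&=f_z-g+o(1),&\dot b&=\Lambda(g-\sigma b)+o(1).\end{aligned}\tag{16}$$
The two $O(\rho)$ terms are $\rho\sum_jf_{x_j}$ and $-\rho'\Lambda(\lambda_j/j)f_b$, bounded using (a).

**Step 6: Verification of the oscillator conditions.** The terms $f_y$ and $f_z$ can be large, so we eliminate them. Set $\xi_j=x_j-y-\rho(\lambda_j/j)z$. By (16),
$$\dot\xi_j=-j\xi_j-jy+O(\rho)+o(1).$$
Extend $y$ to negative times by $\mathbf 1_{[-15,-14]}$. The initial values (14) match this history, so
$$x_j(t)=y(t)-j\int_{-\infty}^te^{-j(t-s)}y(s)\,ds+O(\rho)+o(1),$$
uniformly in $t$. Consequently $|x_j|\le4.5$. With $G=\psi*y$, (12) gives
$$|g-G|\le h/10+O(\rho)+o(1)\le h/5.\tag{17}$$
Equations (16) and (17) imply (7). Lemma B.1 and (15) give the rules for $\kappa$ in (8).

It remains to check $\sigma$. We have $|g|\le41$ and $\sigma\ge1/R'$, so (16) keeps $|b|\le45R'$. The function $G$ is 8-Lipschitz and vanishes on $[0,5]$. If $G(t)\ge h$, it follows that $g\ge0.3h$ on $[t-h/16,t]$.

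On this interval, $\dot b\ge\Lambda h/10$ whenever $b\le h/10$. Since $\Lambda h^2/160>60R'$, we obtain $b(t)\ge h/10$. Lemma B.1 and (15) then give $\sigma=1$. Symmetrically, $G(t)\le-h$ gives $b(t)\le-h/10$ and $\sigma=1/R'\le h^2/R$.

Lemma B.3 now applies and gives $|y|\le3/2$ and $|z|\le38$. Every bound in (a) has been strictly improved, so neither (a) nor (b) ever fails. The $\delta$-solution stays in the ball of radius $B$, and has $z\ge2$ for at least $t/5-7$ of its first $t$ time units.

**Step 7: Return to the algorithm.** When $z\ge2$, some action-1 entry of register $z$ is at most $-1/50$. The corresponding entry of $Q^\star$ is within $\eta$ of zero.

At a state of $\mathsf V$ offering both a hit and a miss, (15) shows that hits have value at most $-\gamma p_+/100+o(1)$, while misses have value $o(1)$. Every greedy action is therefore a miss. Since $Q^\star$ is within $\eta$ of $Q^{\rm init}$, each such miss has $Q^\star$-gap at least
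$$\gamma p_+/100-2\eta-o(1)>\gamma p_+/200.$$
Thus any iterate within $\delta$ of such a table gives a bad round. Lemma B.2 proves (4) with $C=7\nu H$.

Finally, all these margins are strict, and $Q^\star$ is continuous in $(P,r)$. We allowed every starting point within $\delta$ of $Q^{\rm init}$. The perturbation statement of Lemma B.2 therefore proves the last assertion. ∎

## Appendix E. Proof of Theorem 3.2

**Step 1: A drift inequality.** Let $\mu\in\mathcal D$ have policy $\pi$. Put $\Delta=Q-Q^\star$, $u=V_Q-V_{Q^\star}$ and $v=\gamma Pu$, so that $TQ-Q=v-\Delta$. By Cauchy–Schwarz and the characterization of $\chi$,
$$u(s)^2\le\max_{\tilde\pi\text{ soft}}\Big(\sum_a\tilde\pi(a)\Delta(s,a)\Big)^2\le\chi\sum_a\pi(a\mid s)\Delta(s,a)^2.$$
Jensen's inequality and stationarity give $\|v\|_\mu^2\le\gamma^2\chi\|\Delta\|_\mu^2\le\|\Delta\|_\mu^2$ in the $L^2(\mu)$ norm. Also $\|TQ-Q\|_\infty\ge(1-\gamma)\|\Delta\|_\infty$. Hence
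$$2\langle\Delta,TQ-Q\rangle_\mu=\|v\|_\mu^2-\|\Delta\|_\mu^2-\|v-\Delta\|_\mu^2\le-\mu_{\min}(1-\gamma)^2\|\Delta\|_\infty^2,\tag{18}$$
where $\mu_{\min}>0$ is the smallest entry of any element of $\mathcal D$.

**Step 2: Averaging over blocks.** Choose $w^\star$ with $\Phi w^\star=Q^\star$ and $w_0-w^\star\in\operatorname{range}\Phi^\top$. The error $e_k=w_k-w^\star$ stays in this range, where $\|e_k\|$ and $\|Q_k-Q^\star\|_\infty$ are equivalent norms.

Consider $M$ rounds starting at $k\ge M$, with small total step size $\zeta$. Within them the weight moves by $O(\zeta(1+\|e_k\|))$. Let $\mathbb E_k$ denote expectation given the history at round $k$, and put $\bar\mu=\mathbb E_k\hat\mu$, with $\hat\mu$ as in Section C.2. Since $T$ is Lipschitz,
$$\mathbb E_k\|e_{k+M}\|^2\le\|e_k\|^2+2\zeta\langle Q_k-Q^\star,TQ_k-Q_k\rangle_{\bar\mu}+C\zeta^2(1+\|e_k\|^2).$$
The measure $\bar\mu$ satisfies the inequalities in (1) exactly. By telescoping, it satisfies the equalities up to $O(\alpha_k/\zeta)=O(1/M)$. Hoffman's bound places it within $O(1/M)$ of $\mathcal D$.

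Fix $M$ large. Since $\|TQ-Q\|_\infty\le2\|\Delta\|_\infty$, inequality (18) gives, for small $\zeta$,
$$\mathbb E_k\|e_{k+M}\|^2\le(1-c\zeta)\|e_k\|^2+C\zeta^2.\tag{19}$$

**Step 3: Conclusion.** Under (C), $\zeta=M\alpha$. Iterating (19) and using the bound on movement within a block gives the stated estimate.

Under (D), the block totals tend to zero and satisfy $\sum\zeta=\infty$ and $\sum\zeta^2<\infty$. The Robbins–Siegmund theorem [20] states that if nonnegative adapted variables satisfy $\mathbb E_jZ_{j+1}\le Z_j-U_j+W_j$ with $\sum W_j<\infty$, then $Z_j$ converges and $\sum U_j<\infty$ almost surely. Applied to (19), it shows that $\|e_k\|^2$ converges along block endpoints and that $\sum\zeta\|e_k\|^2<\infty$. The limit is therefore zero. Movement within blocks also tends to zero, so $Q_k\to Q^\star$ almost surely. ∎
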